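Claude

*Autonomous unpublished manuscript*

MSC 62C10, 62C20, 62L05, 62M15

# A LIMITING DESCRIPTION IN GAUSSIAN BANDIT PROBLEMS WITH DEPENDENT DATA AND AN UNKNOWN SPECTRAL DENSITY

We study one-armed and multi-armed bandits in which all actions share an additive stationary Gaussian noise and every income is observed. If the reciprocal of the spectral density $f$ is continuous, which allows long memory, we find the exact limit of the normalized minimax risk. It is described by a nonlinear partial differential equation whose controls are patterns of alternating the actions. A single strategy attains this limit uniformly over any given compact class of unknown densities. Strategies that apply one action to each large batch are governed by $f(0)$ alone. For the one-armed bandit we give a necessary and sufficient condition for their asymptotic optimality. Within the class considered, it fails for every noise with nonnegative correlations except white noise. Finally, for an arbitrary known stationary Gaussian noise, the essential infimum of $f$ and the number of actions determine the asymptotic normalized minimax risk up to absolute constant factors.

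*Keywords: one-armed bandit; multi-armed bandit; Bayesian and minimax approaches; dependent data; batch processing.*

## Introduction

Kolnogorov [1] considers the processing of $N$ data items by two methods. The efficiency of the first is known, and the second gives independent Gaussian incomes with unknown mean and variance. The batches are *homogeneous*: one method is applied to a whole batch. By a property going back to [2], the first method is never abandoned once chosen. Assuming smoothness of the risk, [1] derives a limiting equation of the same form as for a known variance (see [3–5]).

The message of [1, 5] is twofold. The noise can be learned at a short initial stage, and homogeneous batches lose nothing asymptotically. Data streams, however, are seldom independent. Since batch totals remain Gaussian under dependence, one might expect that it suffices to replace the variance by the long-run variance. We show that the first conclusion survives, whereas the second conclusion, the property from [2] and the limiting equation in general do not.

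Let there be $J\ge2$ actions. If the action $y_n$ is applied to the $n$th item, the observed income is
$$\xi_n=m_{y_n}+\eta_n,\qquad n=1,\dots,N .$$
Here $\eta$ is a centered stationary Gaussian sequence, which describes the varying difficulty of the data. We treat two cases together by writing $m_j=v_j\cdot m$.

- In the *multi-armed* case, $m\in\mathbb R^J$ and $v_j=e_j$ are the coordinate vectors.
- In the *one-armed* case, $J=2$, $m\in\mathbb R$, $v_1=0$ and $v_2=1$.

Put $\Theta=\{m:\max_j|m_j|\le C_0\}$ with a fixed $C_0>0$, and $\Delta_j(m)=\max_i m_i-m_j$. The regret of a strategy $\sigma$ is
$$L_N(\sigma,m)=N\max_jm_j-\mathbf E\sum_{n=1}^N\xi_n=\mathbf E\sum_{n=1}^N\Delta_{y_n}(m).$$
For a compactly supported prior $\lambda$, the minimax and Bayesian risks are
$$R_N^M=\inf_\sigma\sup_{\Theta}L_N(\sigma,m),\qquad R_N^B(\lambda)=\inf_\sigma\int L_N(\sigma,N^{-1/2}\alpha)\,\lambda(d\alpha).$$
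The infima are over all randomized strategies that know the law of $\eta$ and may react after every item.

We normalize the spectral density by $\mathbf E\eta_0\eta_k=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)d\omega$. Thus white noise of variance $D$ has $f\equiv D$. Let $\mathbb F$ be the set of even integrable densities with values in $(0,\infty]$ for which $g=1/f$ is continuous. We give it the metric $\|f-f'\|_{L^1}+\|g-g'\|_\infty$. It contains the stationary invertible ARMA processes and their fractionally integrated versions with long memory, for which $f(0)=\infty$.

Our results are the following.

1. For $f\in\mathbb F$, the risk $N^{-1/2}R_N^M$ tends to a constant $r(f)$ described by equation (5). On compact subsets of $\mathbb F$ this constant is attained without knowing $f$ (Theorems 1 and 2).
2. For any stationary Gaussian noise, all limit points of $N^{-1/2}R^M_N$ lie between two positive absolute multiples of $(J\operatorname{ess\,inf}f)^{1/2}$ (Theorem 3).
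3. For $f\in\mathbb F$, the best constant for strategies with $o(N)$ switches is $\rho f(0)^{1/2}$, where $\rho$ is the constant for unit white noise. In the one-armed case it equals $r(f)$ exactly when the explicit condition (9) holds (Theorem 4).

Limiting descriptions for independent incomes are obtained in [3–7]. Bandits with a common time effect are studied in [8, 9], and bandits with mixing incomes in [10]. These three works give performance bounds; we know of no exact limit of the risk for dependent noise. For designs fixed in advance, the spectral formula (1) goes back to Grenander [11], optimal patterns under autoregressive noise were studied by Kiefer and Wynn [12], and the benefit of randomization under long memory was shown in [13]. The main task here is to compare such patterns with all sequential strategies. We do so by a matrix version of the buffering argument used for delayed feedback in [14].

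Section 1 constructs the limiting problem, and Section 2 proves convergence to it. Section 3 treats arbitrary stationary noise. Section 4 is devoted to homogeneous batches.

## 1. Recursive and Differential Equations for the Limiting Risk

Fix $f\in\mathbb F$. Let $\bar g=\max g$, and let $\gamma_k$ be the Fourier coefficients of $g$. A *pattern* is a periodic sequence $y$ of actions. If its period is $P$, let $p(y)$ be the vector of frequencies of the actions, let $\Omega_P=\{2\pi k/P:0\le k<P\}$, and put
$$\hat v(\omega)=\frac1P\sum_{n=1}^Pv_{y_n}e^{-in\omega},\qquad A(y)=\sum_{\omega\in\Omega_P}g(\omega)\,\hat v(\omega)\hat v(\omega)^* .\tag{1}$$
The matrix $A(y)$ is real and nonnegative definite. In the one-armed case it is a number.

By Parseval's identity, $\sum_\omega\hat v\hat v^*=\Pi(p)$, where $\Pi(p)=\sum_jp_jv_jv_j^T\preceq I$. Hence $A(y)\preceq\bar g\,\Pi(p)$, and replacing $g$ by $g'$ changes $A(y)$ by at most $\|g-g'\|_\infty$ in operator norm. If $g$ is a trigonometric polynomial, then
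$$A(y)=\sum_k\gamma_k\,\frac1P\sum_{n=1}^Pv_{y_n}v_{y_{n+k}}^T.\tag{2}$$

Let $\mathcal C_f$ be the closure of the set of all pairs $(p(y),A(y))$. This set is compact and convex. Indeed, by (2), joining long stretches of two patterns gives any convex combination of their pairs in the limit. For general $g$ the same follows by uniform approximation.

An *observation with information* $B\succeq0$ is a vector with law $\mathcal N(B\alpha,B)$. The sum of two independent such observations is sufficient for $\alpha$. Therefore an observation with information $R\succeq B$ can be *split*, by a randomization that does not involve $\alpha$, into independent observations with informations $B$ and $R-B$.

A *$K$-stage plan* $\psi$ works as follows. At stage $k$ it chooses $(p_k,A_k)\in\mathcal C_f$, using the past and randomization, and receives an observation with information $A_k/K$. Put
$$l(\psi,\alpha)=\frac1K\,\mathbf E_\alpha\sum_kp_k\cdot\Delta(\alpha),\qquad r_K(f,\lambda)=\inf_\psi\int l(\psi,\alpha)\,\lambda(d\alpha).$$

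**Lemma 1.** *Let a randomized sequential experiment consist of $K$ phases, each with a bounded number of steps. At each step a matrix $B$ is chosen from the past, and an observation with information $B$ is made. Suppose that at the end of phase $k$ one can name a pair $(p_k,A_k)\in\mathcal C_f$ such that the total information of this phase is $\preceq(A_k+\varepsilon I)/K$. Then some $K$-stage plan satisfies, for all $|\alpha|\le c$,*
$$l(\psi,\alpha)\le\frac1K\,\mathbf E_\alpha\sum_kp_k\cdot\Delta(\alpha)+c^2(\varepsilon+\bar g/K)^{1/2}.\tag{3}$$

*Proof.* Put $\beta=\varepsilon+\bar g/K$. Suppose first that the plan is given a free *reserve*, namely an observation with information $\beta I$. The plan simulates phase $k$ step by step, splitting each required observation off the reserve. It then knows $(p_k,A_k)$. It uses this pair at its own $k$th stage and adds the resulting observation to the reserve.

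By induction, given the simulated history, the reserve is an observation whose information $R$ is determined by that history. Before phase $k$,
$$R\succeq\big(\beta-(k-1)\varepsilon/K\big)I\succeq(\bar g+\varepsilon)I/K .$$
So the reserve suffices for the phase, and the simulation is exact.

Now replace the free reserve by an artificial $\mathcal N(0,\beta I)$ vector. The law of the process changes by at most $c\beta^{1/2}/2$ in total variation, and the loss lies in $[0,2c]$. This gives (3). □

For a vector $x$ and a symmetric matrix $Q$ put
$$\lambda_{x,Q}(d\alpha)=e^{\alpha\cdot x-\alpha^TQ\alpha/2}\lambda(d\alpha),\qquad G(x,Q)=\int\Delta(\alpha)\,\lambda_{x,Q}(d\alpha).$$

**Theorem 1.** *Let $f\in\mathbb F$, and let $\lambda$ be supported in $|\alpha|\le c$. Then $r_K(f,\lambda)=u_K(0,0,0)$, where $u_K(1,x,Q)=0$ and, with $Z$ standard normal,*
$$u_K(t,x,Q)=\min_{(p,A)\in\mathcal C_f}\Big\{\frac{p\cdot G(x,Q)}K+\mathbf E\,u_K\Big(t+\frac1K,\;x+\Big(\frac AK\Big)^{1/2}Z,\;Q+\frac AK\Big)\Big\}.\tag{4}$$
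*As $K\to\infty$, the functions $u_K$ converge locally uniformly to a viscosity solution of*
$$u'_t+\min_{(p,A)\in\mathcal C_f}\Big\{p\cdot G+\operatorname{tr}\Big(A\big(u'_Q+\tfrac12u''_{xx}\big)\Big)\Big\}=0,\qquad u(1,x,Q)=0.\tag{5}$$
*The number $r(f,\lambda)=u(0,0,0)$ is continuous in $f$, and*
$$0\le r_K(f,\lambda)-r(f,\lambda)\le c^2(\bar g/K)^{1/2}.\tag{6}$$

*Proof.* Let $x$ and $Q$ be the sums of the past observations and of their informations. The likelihood ratio of $\alpha$ to $0$ is $e^{\alpha\cdot x-\alpha^TQ\alpha/2}$. Hence (4) is backward induction, and $u_K(t,x,Q)$ is the least risk on the remaining stages for the measure $\lambda_{x,Q}$.

Cut the stages of any $K'$-stage plan at the times $k/K$. By convexity, the average control over each phase lies in $\mathcal C_f$. Lemma 1 with $\varepsilon=0$ gives $r_K\le r_{K'}+c^2(\bar g/K)^{1/2}$ for all $K,K'$. Thus $r_K\to\inf_{K'}r_{K'}$, and (6) holds. Applying Lemma 1 to plans for another density $f'$ gives
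$$|r(f,\lambda)-r(f',\lambda)|\le c^2\|g-g'\|_\infty^{1/2}.$$

The same comparison applies to $\lambda_{x,Q}$ and to a shorter horizon. Changing the horizon by $s$ changes the risk by at most $2cs$ times the mass of $\lambda_{x,Q}$. Also, the $u_K$ are locally Lipschitz in $(x,Q)$, uniformly in $K$. Hence they converge locally uniformly to a continuous function.

The scheme (4) is monotone and, by Taylor's formula, consistent with (5). Since $u_K=O(e^{c|x|})$ locally in $Q$, the Gaussian tails contribute $o(1/K)$. A locally uniform limit of a monotone consistent scheme is a viscosity solution [15]. □

Define
$$r(f)=\sup_\lambda r(f,\lambda),$$
where the supremum is over compactly supported priors. By Theorem 1, this function is lower semicontinuous. Rescaling $\alpha$ gives $r(Df)=D^{1/2}r(f)$.

Let $\rho$ be its value for $f\equiv1$. A two-point prior shows that $\rho>0$. In the one-armed case, the computations in [5] give $\rho\approx0.37$.

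## 2. Passing to the Limit. Unknown Spectral Density

We need three auxiliary results. The first says that no sequential strategy does better than the patterns.

**Lemma 2.** *If $f\in\mathbb F$, then $\liminf N^{-1/2}R_N^B(\lambda)\ge r(f,\lambda)$.*

*Proof.* Choose an even trigonometric polynomial $\tilde g$ with $g<\tilde g\le g+\varepsilon$. A controller facing noise of density $1/\tilde g$ can add independent noise of density $f-1/\tilde g$ to the incomes. So it suffices to bound the risk when $\eta$ has density $1/\tilde g$.

By the Fejér–Riesz theorem, $\tilde g(\omega)=|\sum_{k=0}^q\varphi_ke^{ik\omega}|^2$ for a real polynomial without zeros in the closed unit disk. The variables $\zeta_n=\sum_k\varphi_k\eta_{n-k}$, $n\ge1$, are then independent standard normal and independent of $(\eta_n)_{n\le0}$. Treat $(\eta_n)_{n\le0}$ as randomization, and put $\xi_n=\eta_n$, $v_{y_n}=0$ for $n\le0$. Observing $\xi_n$ is equivalent to observing
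$$\sum_k\varphi_k\xi_{n-k}=a_n\cdot m+\zeta_n,\qquad a_n=\sum_k\varphi_kv_{y_{n-k}}.$$
For $m=N^{-1/2}\alpha$, this is equivalent to an observation with information $a_na_n^T/N$.

Divide the items into $K$ phases of lengths $P=N/K+O(1)$. Extend the actions used in a phase periodically to a pattern $y$. This affects only the first $q$ vectors $a_n$ of the phase. By Parseval's identity, the sum of $a_na_n^T$ over the phase is $P\tilde A(y)+O(1)$, where $\tilde A$ is (1) with $\tilde g$ in place of $g$.

For large $N$, the information of the phase is therefore $\preceq(A(y)+2\varepsilon I)/K$. Its loss, divided by $N^{1/2}$, is $p(y)\cdot\Delta(\alpha)/K+O(1/N)$. If $\lambda$ is supported in $|\alpha|\le c$, Lemma 1 gives
$$r(f,\lambda)\le\liminf N^{-1/2}R_N^B(\lambda)+c^2(2\varepsilon+\bar g/K)^{1/2}.$$
Let $K\to\infty$ and $\varepsilon\to0$. □

The next lemma carries out a plan on the actual data, possibly after an earlier stage of control. By "the past" we mean the noise before the start, together with independent randomization.

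**Lemma 3.** *Fix $f_0\in\mathbb F$, a $K$-stage plan $\psi$ for $f_0$, and $c,\varepsilon>0$. There are strategies using $K$ batches with the following property. Let the true densities $f_N$ tend to $f_0$ in $\mathbb F$. Let an event $H$ and a vector $\alpha$ be determined by the past, and suppose that on $H$ we have $|\alpha|\le c$ and the mean vector is $N^{-1/2}\alpha$. Then, for large $N$ and uniformly in $H$ and $\alpha$,*
$$\mathbf E\Big[\frac1N\sum_{n=1}^N\Delta_{y_n}(\alpha);H\Big]\le\mathbf E[l(\psi,\alpha);H]+\varepsilon .$$
*If $f_0(0)=\infty$, the strategies are unaffected by adding a constant to all incomes.*

*Proof.* Let $g_0=1/f_0$ and $\theta\in(0,1)$. Choose finitely many patterns, with a common period $P$, whose pairs form a $\theta$-net of $\mathcal C_{f_0}$. Use $K$ batches of length $M=P\lfloor N/(KP)\rfloor$. The remaining $O(1)$ items are negligible.

When the plan asks for $(p,A)$, apply the nearest pattern $y$ to the batch and compute
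$$U=N^{-1/2}\sum_{\text{batch}}w_n\xi_n,\qquad w_n=\sum_{\omega\in\Omega_P}g_0(\omega)\hat v(\omega)e^{in\omega}.$$
Add an independent $\mathcal N(0,\theta^{1/2}I)$ vector. Treat the result as an observation with information $B=A/K+\theta^{1/2}I$, split off information $A/K$, and pass that part to the plan. If $g_0(0)=0$, the $w_n$ sum to zero over a period, which proves the last assertion.

By (1), the means contribute $(M/N)A(y)\alpha$ to $U$. To study the noise, let $\Omega'=\{\omega\in\Omega_P:g_0(\omega)>0\}$ and $\theta'>0$. There is an even nonnegative trigonometric polynomial $f'$ such that
$$f'\le f_N\ \text{ for large }N,\qquad f_0-f'\le\theta'\ \text{ on }\Omega'.$$
Indeed, take a constant $b>\max_{\Omega'}f_0$. The functions $\min(f_N,b)$ converge uniformly to the positive continuous function $\min(f_0,b)$, and we approximate the latter strictly from below.

On an enlarged probability space, $\eta=\eta'+\eta''$ with independent summands of densities $f'$ and $f_N-f'$. The sequence $\eta'$ is $q$-dependent, where $q$ is the degree of $f'$.

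For $\omega\in\Omega'$, the second moment of $M^{-1/2}\sum_{\text{batch}}e^{in\omega}\eta''_n$ is a Fejér mean of $f_N-f'$ at $\omega$. It is at most $\theta'+o(1)$, because $\int f_N$ is bounded and, near $\omega$, the $f_N$ converge uniformly to the continuous function $f_0$. So for small $\theta'$, the contribution of $\eta''$ to $U$ has mean modulus at most $\theta$, however $y$ is chosen.

The first $q$ terms of $\eta'$ contribute $o(1)$. For each pattern, the other terms give a Gaussian vector independent of everything before the batch. Its covariance tends to
$$K^{-1}\sum_{\omega\in\Omega'}g_0^2f'\,\hat v\hat v^*=A(y)/K+O(\theta').$$

Thus, conditionally on the history before the batch, $U$ can be coupled with an $\mathcal N(A\alpha/K,A/K)$ vector so that the mean error on $H$ is at most $C\theta^{1/2}$. Here $C$ does not depend on $\theta$. After the artificial noise is added, the conditional law is, in the mean, within $C\theta^{1/4}$ of $\mathcal N(A\alpha/K,B)$ in total variation. The latter law is within $c\theta^{1/4}$ of $\mathcal N(B\alpha,B)$.

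Coupling stage by stage, we see that the strategy reproduces the plan on $H$, except with probability $O(K\theta^{1/4})$. Since also $|p(y)-p|\le\theta$, a small $\theta$ gives the result. □

The third lemma reduces $\Theta$ to close means. It is a form of phased elimination (see [16]) that uses nothing about the dependence.

**Lemma 4.** *Let $0<\delta<1/4$ and $\delta N\ge1$. There is a procedure, independent of the law of the noise, that uses at most $2\delta N$ items in $O(\ln N)$ batches and selects a nonempty set $S$ of actions with the following properties. Let $\Lambda$ be its loss $\sum\Delta_{y_n}(m)$, and put $\mu=\max_Sm_j$, $s=\mu-\min_Sm_j$. Then for all $m\in\Theta$,*
$$\mathbf E\Lambda+N\,\mathbf E(\max_jm_j-\mu)\le C\delta^{1/4}N^{1/2},\qquad N\,\mathbf Es^2\le C\delta^{-3/2}.\tag{7}$$
*Here $C\ge1$ depends only on $J$, $C_0$ and a bound for $\mathbf E\eta_0^4$.*

*Proof.* Start with all actions in $S$. For $n=1,2,4,\dots$ not exceeding $\delta N$, assign the next $n$ items independently and uniformly to the actions of $S$. Put
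$$\hat m_j=\frac{|S|}n\sum_k\xi_k\mathbf 1\{y_k=j\},\qquad b_n=N^{1/4}n^{-3/4},$$
where the sum is over these items. Keep the actions with $\hat m_j\ge\max_S\hat m_i-b_n$.

Given the noise and the earlier rounds, $\hat m_i-\hat m_j$ is an average of $n$ independent terms. Each has mean $m_i-m_j$ and is bounded by $J(C_0+|\eta_k|)$. Hence the largest error $E_n$ of these differences satisfies $\mathbf EE_n^4\le Cn^{-2}$.

The best action of $S$ is removed only if $E_n>b_n$, and the empirical leader always stays. So in one round $\mu$ decreases by at most $E_n\mathbf 1\{E_n>b_n\}$. The expectation of this is at most $Cn^{-2}b_n^{-3}=Cn^{1/4}N^{-3/4}$.

After the round, $s\le b_n+E_n$. The expected loss of the next round, measured from the current $\mu$, is therefore at most $C(Nn)^{1/4}$. The first round costs at most $2C_0$. Summing over $n$ gives the first bound in (7). The second follows from $s\le b_n+E_n$ in the last round. □

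**Theorem 2.** *For every $f\in\mathbb F$ and every compactly supported $\lambda$,*
$$\lim_{N\to\infty}N^{-1/2}R_N^B(\lambda)=r(f,\lambda),\qquad\lim_{N\to\infty}N^{-1/2}R_N^M=r(f)<\infty .$$
*For every compact $\mathcal F\subset\mathbb F$ there are strategies $\sigma_N$, which do not depend on $f\in\mathcal F$ and use $O(\ln N)$ batches, such that*
$$\limsup_{N\to\infty}\ \sup_{f\in\mathcal F}\Big(N^{-1/2}\sup_\Theta L_N(\sigma_N,m)-r(f)\Big)\le0 .$$
*They estimate $f$ from the first $\lceil\ln N\rceil$ items only.*

*Proof.* The Bayesian limit follows from Lemmas 2 and 3 and (6). Lemma 2 also gives $\liminf N^{-1/2}R_N^M\ge r(f)$. By Lemma 4, $R_N^M=O(N^{1/2})$, so $r(f)<\infty$. It remains to construct $\sigma_N$; the minimax limit then follows by taking $\mathcal F=\{f\}$.

Fix $\varepsilon>0$. Choose $\delta$ so that $C\delta^{1/4}\le\varepsilon$ in (7) for all $f\in\mathcal F$.

*Step 1: densities near a given $f_0\in\mathcal F$.* Let $f_N\in\mathcal F$ tend to $f_0$. Run the procedure of Lemma 4, and afterwards use only actions from $S$. If $|S|=1$, nothing remains to be chosen. Otherwise define $\alpha$ as follows.

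In the one-armed case put $\alpha=N^{1/2}m$. In the multi-armed case replace every removed action by a fixed $j_0\in S$, and let $m'$ be the resulting vector of means. There are two possibilities.

- If $f_0(0)=\infty$, put $\alpha_j=N^{1/2}(m'_j-m_{j_0})$. The unknown shift $m_{j_0}$ does not affect the strategies of Lemma 3.
- If $f_0(0)<\infty$, apply $j_0$ to $\lfloor\delta N\rfloor$ more items and subtract their average $\bar\xi$ from all later incomes. Put $\alpha_j=N^{1/2}(m'_j-\bar\xi)$. By (7), these items cost at most $\varepsilon N^{1/2}$ relative to $\mu$. Moreover, $N\mathbf E(\bar\xi-m_{j_0})^2\to f_0(0)/\delta$.

In all cases $\mathbf E[|\alpha|^2;|S|>1]$ is bounded for large $N$, uniformly in $m$. By (7) and the Cauchy–Schwarz inequality, there is $c$ such that
$$N^{1/2}\,\mathbf E[s;\,|S|>1,\,|\alpha|>c]\le\varepsilon .$$
Now run the strategy of Lemma 3 for a plan $\psi$ until the data end. With $H=\{|S|>1,\,|\alpha|\le c\}$ we obtain, for large $N$ and all $m\in\Theta$,
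$$N^{-1/2}L_N\le\mathbf E[l(\psi,\alpha);H]+4\varepsilon.\tag{8}$$
Note that $c$ does not depend on $\psi$.

The risk functions of $K$-stage plans form a convex set. They are equicontinuous on $|\alpha|\le c$, since the total information is $\preceq\bar gI$. By the minimax theorem and (6), for large $K$ some plan has $l(\psi,\alpha)\le r(f_0)+\varepsilon$ on this ball.

The sequence $f_N$ was arbitrary, and $r$ is lower semicontinuous. Hence the resulting strategy has normalized maximal regret at most $r(f)+7\varepsilon$ for all $f$ in some neighborhood of $f_0$ in $\mathcal F$ and all $N\ge N_0(f_0)$.

*Step 2: choosing the neighborhood.* Cover $\mathcal F$ by finitely many such neighborhoods, with strategies $\sigma^{(i)}$. Take a continuous partition of unity $\chi_i$ subordinate to this cover.

Apply one action to the first $\lceil\ln N\rceil$ items. The differences $\xi_n-\xi_{n-1}$ do not involve $m$. Their covariances tend to zero with the lag uniformly on $\mathcal F$, by compactness in $L^1$. So each sample covariance is uniformly consistent. The map from $f$ to the sequence of these covariances is continuous and injective on the compact set $\mathcal F$, so its inverse is uniformly continuous. Therefore a minimum distance estimate $\hat f\in\mathcal F$ is uniformly consistent.

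On the remaining items use $\sigma^{(i)}$ with probability $\chi_i(\hat f)$. This choice can be coupled with one that has probabilities $\chi_i(f)$ and is independent of the data, so that the two differ with probability $o(1)$.

All the $\sigma^{(i)}$ start with the same procedure of Lemma 4, so their losses differ by at most $Ns$. By (7), a disagreement costs $o(N^{1/2})$. The first items cost $O(\ln N)$. The normalized regret is thus at most $r(f)+7\varepsilon+o(1)$, uniformly in $f$ and $m$.

Finally, let $\varepsilon\to0$ slowly enough with $N$, keeping $K\le\ln N$. □

## 3. Arbitrary Stationary Gaussian Noise

We now drop all assumptions on the spectral measure. Let $f$ be the density of its absolutely continuous part, and put $f_*=\operatorname{ess\,inf}f$.

**Theorem 3.** *For every centered stationary Gaussian noise with known law,*
$$\rho f_*^{1/2}\le\liminf N^{-1/2}R_N^M\le\limsup N^{-1/2}R_N^M\le\pi(2Jf_*)^{1/2}.$$
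*In particular, $R_N^M=o(N^{1/2})$ if and only if $f_*=0$.*

In the multi-armed case $\rho\ge(J-1)^{1/2}/27$. Indeed, for unit white noise, means in $[0,1]$ and $N\ge J-1$, the minimax risk is at least $((J-1)N)^{1/2}/27$ [16, Theorem 15.2]. So the two bounds differ by at most an absolute factor.

*Proof.* The noise is the sum of a white noise $\eta'$ of variance $f_*$ and an independent stationary sequence $\eta''$. Removing $\eta''$ cannot increase the risk, so Theorem 2 gives the lower bound.

For the upper bound it suffices to treat the multi-armed case. We may assume $f_*>0$, since the controller can add an arbitrarily small white noise. Put $\kappa=4/(\pi^2f_*)$ and consider plans with the controls
$$(p,A_p),\qquad A_p=\kappa(\operatorname{diag}p-pp^T)=\frac\kappa2\sum_{i,j}p_ip_j(e_i-e_j)(e_i-e_j)^T .$$

*These plans can be carried out as in Lemma 3.* The Fejér means of a finite measure converge almost everywhere to the density of its absolutely continuous part [17, Ch. III]. Hence for any $\theta'>0$ there is $\omega$, with $\omega/\pi$ irrational, such that
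$$\limsup_{n\to\infty}\frac1n\,\mathbf E\Big|\sum_{k=1}^ne^{ik\omega}\eta''_k\Big|^2\le\theta'.$$

Round $p$ to a finite $\theta$-net, and divide the batch into parts of relative lengths $p_ip_j$. In the part $(i,j)$ use the action $i$ when $\cos n\omega\ge0$ and the action $j$ otherwise. Take the weights
$$w_n=\frac{2\cos n\omega}{\pi f_*}\,(e_i-e_j).$$

By equidistribution, $(\cos n\omega)^\pm$ have average $1/\pi$ and $\cos^2n\omega$ has average $1/2$. So the means contribute $A_p\alpha/K+o(1)$ to $U$. The sequence $\eta'$ contributes a Gaussian vector with conditional covariance $A_p/K+o(1)$. The number of possible parts does not depend on $\theta'$, so the contribution of $\eta''$ is arbitrarily small. A bounded common shift of the means contributes $O(N^{-1/2})$.

The rest of the proof of Lemma 3 now applies. So does the derivation of (8), with $\alpha_j=N^{1/2}(m'_j-m_{j_0})$.

*It remains to find a good plan.* We use the potential of Audibert and Bubeck [18]. For $\beta=(2\kappa)^{-1/2}$ let
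$$\Phi(Y)=\max_p\Big\{p\cdot Y+2\beta\sum_jp_j^{1/2}\Big\},$$
where $p$ ranges over probability vectors. The maximizer is $p=\nabla\Phi(Y)$. It has the form $p_j=\beta^2(\nu-Y_j)^{-2}$ with a normalizing $\nu>\max_jY_j$.

With $d_j=2p_j^{3/2}/\beta$, the Hessian of $\Phi$ equals $\operatorname{diag}d-dd^T/\sum_jd_j\preceq\operatorname{diag}d$. The third derivatives of $\Phi$ are bounded, and $p_j^{-1/2}\le J^{1/2}+2|Y|/\beta$.

Start from $Y=0$. At each stage use $p=\nabla\Phi(Y)$ and add $(\kappa\operatorname{diag}p)^{-1}U$ to $Y$, where $U$ is the observation. The increment of $Y_j$ has conditional mean $(\alpha_j-p\cdot\alpha)/K$. The covariance of the increment is $\preceq(\kappa K\operatorname{diag}p)^{-1}$.

The standard deviations grow at most linearly in $|Y|$, so the moments of $Y$ are bounded uniformly in $K$ and $|\alpha|\le c$. In Taylor's formula for $\Phi$, the first-order term has mean zero. Hence each stage increases $\mathbf E\Phi(Y)$ by at most $J^{1/2}/(\beta\kappa K)+O(K^{-3/2})$.

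For a best action $j$, the final value of $Y$ therefore satisfies
$$l(\psi,\alpha)=\mathbf EY_j\le\mathbf E\Phi(Y)\le2\beta J^{1/2}+\frac{J^{1/2}}{\beta\kappa}+O(K^{-1/2})=\pi(2Jf_*)^{1/2}+O(K^{-1/2}).$$
Substituting this in (8) completes the proof. □

## 4. The Price of Homogeneous Batches

Call a sequence of strategies *slow* if the number of changes of action is bounded by a nonrandom quantity $o(N)$. This covers homogeneous batches of any size tending to infinity. It also covers all one-armed strategies that never abandon the first action.

**Theorem 4.** *Let $f\in\mathbb F$.*

*(a) The least value of $\liminf N^{-1/2}\sup_\Theta L_N$ over slow sequences is $\rho f(0)^{1/2}$. In particular, it is infinite if $f(0)=\infty$.*

*(b) In the one-armed case, $r(f)=\rho f(0)^{1/2}$ if and only if*
$$\sum_{n,k\in T}\gamma_{n-k}\le g(0)\,|T|\quad\text{for every finite }T\subset\mathbb Z.\tag{9}$$
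*Otherwise $r(f)<\rho f(0)^{1/2}$.*

*Proof.* (a) Take any $D<f(0)$. In the proof of Lemma 2 choose $\tilde g$ with $\tilde g(0)<1/D$. For a slow sequence, $a_na_n^T=\tilde g(0)v_{y_n}v_{y_n}^T$ for all but $o(N)$ indices. The information of a phase is thus $\preceq\Pi(p)/(DK)+o(1)I$. Lemma 1 for the constant density $D$ gives the lower bound $\rho D^{1/2}$.

Conversely, let $f(0)<\infty$. The controls $(p,g(0)\Pi(p))$ are those of white noise of variance $f(0)$, and they are approximated by patterns with arbitrarily long runs. Use only such patterns in Step 1 of Theorem 2, and let $\varepsilon$ and $\delta$ tend to zero slowly. This gives a slow sequence attaining $\rho f(0)^{1/2}$.

(b) Write $p$ for the frequency of the second action. Condition (9) is equivalent to
$$A\le g(0)p\quad\text{on }\mathcal C_f.\tag{10}$$
Indeed, consider the pattern of a long period $P$ that uses the second action on $T$. For it $Pp=|T|$, and $PA$ is a Riemann sum converging to the left side of (9). Conversely, let $T$ be the set of uses of the second action in $k$ periods of a pattern. The left side of (9), divided by $kP$, tends to $A$ by (2) and uniform approximation of $g$.

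If (10) holds, Lemma 1 for the constant density $f(0)$ gives $r(f)\ge\rho f(0)^{1/2}$. The opposite inequality always holds by (a). If $f(0)=\infty$, then (9) fails for $T=\{0\}$, and $r(f)<\infty$.

After scaling, it remains to consider the case where $f(0)=1$ and some $(p_0,A_0)\in\mathcal C_f$ has $A_0>p_0$. Suppose that $r(f)=\rho$. We derive a contradiction in three steps.

*Step 1: a minimax stopping rule.* Let $X_t=\alpha t+W_t$, $0\le t\le1$, where $W$ is a Wiener process. A plan for unit white noise can be realized by observing successive increments of $X$. Its total time $\tau$ of using the second action is then a randomized stopping time, and its risk is
$$l(\tau,\alpha)=\alpha^+-\alpha\mathbf E_\alpha\tau .$$
By the minimax theorem and (6), there are $\tau_n$ with risk at most $\rho+1/n$ on $[-n,n]$.

By the Baxter–Chacon theorem [19], there is a randomized stopping time $\tau\le1$ such that, along a subsequence, $\mathbf E_0[Y\tau_n]\to\mathbf E_0[Y\tau]$ for every integrable functional $Y$ of $X$. Taking likelihood ratios for $Y$, we get $l(\tau,\alpha)\le\rho$ for all real $\alpha$.

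Also $\mathbf P_0(0<\tau<1)>0$. Otherwise $\mathbf E_\alpha\tau$ would not depend on $\alpha$, and the risk would be unbounded.

*Step 2: a prior for which $\tau$ cannot be improved.* Take $\lambda_n$ with $r(f,\lambda_n)\to\rho$, and let $\lambda$ be a vague limit point. Its mass is at most one. For any plan $\psi$ for $f$, Lemma 2 and (8) give
$$r(f,\lambda_n)\le\int_{[-c,c]}l(\psi,\alpha)\,\lambda_n(d\alpha)+4\varepsilon,$$
where $c=c(\varepsilon)$. Since $l(\psi,\cdot)$ is continuous and nonnegative, $\rho\le\int_{[-c,c]}l\,d\lambda+4\varepsilon$.

Now consider rules of the following kind. They observe $X$ up to a stopping time and use the first action afterwards. While observing, they use the control $(1,1)$ or $(p_0,A_0)$, and may change it at finitely many fixed values of $t$. With the control $(p_0,A_0)$, a piece of $X$ of length $z$ takes time $z/A_0$, of which $p_0z/A_0$ is spent on the second action. The total time must not exceed one.

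Round the stopping time up to a fine grid. Brownian bridges do not involve $\alpha$ and can be simulated, so Lemma 1 applies. It yields plans whose risks on $[-c,c]$ exceed that of the rule by arbitrarily little. Hence every such rule has $\int l\,d\lambda\ge\rho$.

Consequently $\tau$ minimizes $\int l\,d\lambda$ among these rules. Moreover, $\lambda(0,\infty)>0$, since otherwise the rule that stops at once would have zero risk.

*Step 3: an improvement.* Put
$$h_t=\int\alpha\,e^{\alpha X_t-\alpha^2t/2}\lambda(d\alpha).$$
Choose $0<t_1<t_2<1$ and $b$ so that, with $H_0=\{|X_{t_1}|\le b\}$, the event $H_1=H_0\cap\{t_1<\tau<t_2\}$ has positive $\mathbf P_0$-probability.

Since $\int|\alpha|\mathbf P_\alpha(H_0)\lambda(d\alpha)<\infty$, the process $h_t\mathbf 1_{H_0}$, $t\ge t_1$, is a $\mathbf P_0$-martingale. Suppose a rule agrees with $\tau$ outside $H_0$ and uses the second action for a total time $\tau'$. Its Bayesian risk is smaller than that of $\tau$ by $\mathbf E_0[(\tau'-\tau)h_1]$. By Step 2,
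$$\mathbf E_0[(\tau'-\tau)h_1]\le0.\tag{11}$$

We claim that $h_\tau<0$ almost surely on $H_1$. On $H_1\cap\{h_\tau\ge0\}$, continue until $t_2$, and then until $1$ if $h_{t_2}>0$. The left side of (11) becomes
$$\mathbf E_0\big[(t_2-\tau)h_\tau+(1-t_2)h_{t_2}^+;\,H_1,\,h_\tau\ge0\big].$$
Since $h_{t_2}>0$ for large $X_{t_2}$, this is positive unless the event is null. The claim follows.

Next take $t\in(t_1,1)$ and an event $H\subset H_0\cap\{\tau>t\}$ determined at time $t$. Put
$$\beta_1=1-p_0/A_0>0,\qquad\beta_2=(1/A_0-1)^+ .$$
On $H$, observe the piece $[t,t+z]$ with the control $(p_0,A_0)$, and then follow $\tau$ as long as time permits. For small $z$ this gives
$$\tau'=\min\big(\max(\tau,t+z),\,1-\beta_2z\big)-\beta_1z .$$
As $z\to0$, the ratio $(\tau'-\tau)/z$ converges boundedly on $H$ to $-\beta_1-\beta_2\mathbf 1\{\tau=1\}$.

Let $V_t$ be the conditional $\mathbf P_0$-expectation of $(\beta_1+\beta_2\mathbf 1\{\tau=1\})h_1\mathbf 1_{H_0}$, given the randomization and $X$ up to time $t$. Since $H$ was arbitrary, (11) gives $V_t\ge0$ on $H_0\cap\{\tau>t\}$.

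Martingales of this Brownian filtration are continuous. Letting $t\uparrow\tau$ through rational values, we get $V_\tau\ge0$ on $H_1$. But on $H_1$ we have $V_\tau=\beta_1h_\tau<0$. This is a contradiction. □

**Remark 1.** Condition (9) holds if $f$ is minimal at zero. For $T=\{0\}$ it requires that the average of $g$ be at most $g(0)$. So it fails whenever $f$ is nonconstant and maximal at zero. This includes every $f\in\mathbb F$ with nonnegative correlations, other than white noise. For such data, one-armed strategies that never abandon the first action are not asymptotically minimax.

**Remark 2.** Let $\eta_n=a\eta_{n-1}+\zeta_n$, where $|a|<1$ and the $\zeta_n$ are independent standard normal. In the one-armed case, (2) gives $A=(1-a)^2p+a\varsigma$, where $\varsigma\le2\min(p,1-p)$ is the frequency of changes of action. Thus (9) holds exactly for $a\le0$.

For $a>0$ the set $\mathcal C_f$ is a triangle. With $\mathcal Lu=u'_Q+u''_{xx}/2$, equation (5) becomes
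$$u'_t+\min\Big(G_1,\ \ \frac{G_1+G_2}2+\frac{1+a^2}2\,\mathcal Lu,\ \ G_2+(1-a)^2\mathcal Lu\Big)=0 .$$
The middle term corresponds to strict alternation, in which the known action serves to measure the noise. At $a=0$ this term is redundant, and we recover the stopping problem of [1, 5]. Slow strategies have the constant $\rho/(1-a)$, whereas $r(f)\le2\pi/(1+a)$ by Theorem 3. The ratio of the two is unbounded as $a\to1$.

## Conclusion

For a common stationary Gaussian noise with continuous $1/f$, the exact limits of the Bayesian and minimax risks are given by (4) and (5). Within a compact class, the spectral density can be learned at a short initial stage at no asymptotic cost to the minimax risk, as the variance is in [1]. A logarithmic number of batches suffices, but in general the actions must be interleaved inside them. The attainable risk is governed by the minimum of the spectral density, while the risk of large homogeneous batches is governed by its value at zero.

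Two questions are left open: an analogue of criterion (9) when all means are unknown, and noises whose dependence structure differs between the actions.
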